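\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{center}
\large{\bf Near-Best Approximate Solutions for Generalized Nash Games in $p$-Normed Spaces: the Optimal H\"older Exponent in Ky Fan's Theorem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
We study generalized Nash games with non-self constraint maps and any number of players, whose strategy sets are compact convex subsets of $p$-normed spaces, $0<p\le1$. For $p<1$, best approximate solutions need not exist. Under the usual convexity and weak continuity assumptions, we prove that there is always a profile at which each player's distance from a best reply is bounded by an explicit function of the distance $\delta$ from that reply to the strategy set. This function depends only on $p$ and on the widths and covering numbers of the player's own strategy set, and it tends to zero with $\delta$. If the $k$-th width is $O(k^{-\alpha})$ for some $\alpha>0$, the bound is $O(\delta^{\theta})$ as $\delta\to0$, where $\theta=\alpha/(\alpha+1/p-1)$. Examples in $L_p[0,1]$ show that this exponent is optimal for every $\alpha>0$ and $p<1$. The same estimates hold in Ky Fan's best approximation theorem and for quasi-optimization problems.

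\medskip\hrule

\section{Introduction}

In the generalized Nash equilibrium problem (GNEP) of Debreu \cite{debreu}, the choices open to a player depend on what the others choose. Player $i\in I$ has a strategy set $X_i$ in a topological vector space (t.v.s.) $Y_i$. Given the rivals' strategies $x_{-i}\in X_{-i}=\prod_{j\ne i}X_j$, the player maximizes a payoff $u_i(x_{-i},\cdot)$ over a set $F_i(x_{-i})$. For $F_i(x_{-i})\subseteq X_i$, Tian and Zhou \cite{tian} obtained equilibria for arbitrarily many players in locally convex spaces.

Motivated by electricity markets, Aussel, Sultana and Vetrivel \cite{aussel} allowed $F_i(x_{-i})$ to leave $X_i$; see also Bueno and Cotrina \cite{bueno}. An equilibrium may then be impossible, and one asks instead that each strategy be a point of $X_i$ nearest to a best reply. The model for such results is Ky Fan's theorem \cite{fan}: if $X\neq\emptyset$ is a compact convex subset of a normed space $Y$ and $f:X\to Y$ is continuous, then $\|f(x)-x\|=d(f(x),X)$ for some $x\in X$. Sultana and Valecha proved the following version for games.

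\begin{theorem}\cite[Theorem 4.1]{sv}\label{thm:sv}
For $i\in I$, let $Y_i$ be a locally convex Hausdorff t.v.s. with a continuous semi-norm, and let $X_i\subseteq Y_i$ be non-empty, convex and approximatively compact. Let $F_i$ be upper semi-continuous, with non-empty closed convex values and relatively compact range. Let $u_i$ be upper semi-continuous, quasi-concave in the player's own variable, and feasible path transfer lower semi-continuous with respect to $F_i$. Then the game has a best approximate solution.
\end{theorem}

The proof applies Lassonde's fixed point theorem \cite{lassonde} to the best reply map followed by the nearest point map. It therefore depends on the convexity of balls. We ask what remains of the conclusion when balls are not convex, as in $\ell_p$, $L_p$ and the Hardy spaces $H^p$ with $p<1$. The conclusion itself fails in the plane $\ell_p^2$ (Example \ref{ex:plane}). In a $p$-normed space which is not locally convex, it fails even up to a constant independent of the strategy set (Proposition \ref{prop:uniform}). So the question is the following. \emph{If the best replies miss a given strategy set by $\delta$, how close to a best reply can the players come?}

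We answer this for compact convex strategy sets in $p$-normed spaces. Let $b_k(X)$ be the accuracy with which $k$ continuous real parameters can determine a point of $X$. Under the assumptions of Theorem \ref{thm:sv} on $F_i$ and $u_i$, we find a profile $x$ and best replies $y_i$ such that, for all players at once,
\begin{equation}\label{eq:intro}
\|y_i-x_i\|^p\le10\,\inf_{k\ge1}\Big(k^{1-p}\,d(y_i,X_i)^p+\sum_{j\ge0}b_{2^jk}(X_i)^p\Big).
\end{equation}
The series can also be replaced by a quantity which is finite and tends to zero with $1/k$ for every compact convex set (Theorem \ref{thm:game}). If $b_k(X_i)=O(k^{-\alpha})$, then \eqref{eq:intro} is a H\"older estimate with exponent
$$\theta=\frac{\alpha}{\alpha+1/p-1}.$$
For $p<1$, this exponent cannot be increased (Theorem \ref{thm:sharp}).

The essential feature of \eqref{eq:intro} is that the factor $k^{1-p}$ does not multiply the widths. The usual finite dimensional approximation, by a partition of unity of multiplicity $k$, multiplies every error by this factor. It therefore gives no information when $\alpha\le1/p-1$. We use multivalued approximations of odd degree instead. They are allowed to be inaccurate near an exceptional set, and a Borsuk--Ulam argument repeatedly raises the codimension of this set. Each step \emph{adds} one width to the error.

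The closest earlier work without local convexity concerns self-maps. Roberts \cite{roberts} found compact convex sets without extreme points, and such sets exist in $L_p$ for $p<1$ \cite{kpr}. Thus one cannot simply pass to a locally convex topology. Schauder's fixed point problem in an arbitrary t.v.s. is the subject of Cauty's work \cite{cauty01,cauty12}, where continuous approximations are replaced by chain maps. We borrow that idea in Proposition \ref{prop:cover}, but we use none of his results and claim no novelty for the self-map case. Those results are qualitative, and we know of no earlier estimate of the type \eqref{eq:intro}. Our iteration resembles the binary tree argument in Gromov's waist theorem \cite{gromov,memarian}. Lemma \ref{lem:mean} is a metric form of the classical homological obstruction to symmetric means \cite{eckmann}.

Section \ref{sec:concept} defines the solution concept, and Section \ref{sec:prelim} collects the tools. The approximations are constructed in Section \ref{sec:cycles} and applied to games in Section \ref{sec:games}. Section \ref{sec:sharp} proves optimality, and Section \ref{sec:quopt} treats quasi-optimization problems.

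\section{Concept of Near-Best Approximate Solution}\label{sec:concept}

Let $0<p\le1$. A \emph{$p$-norm} on a real vector space $Y$ is an absolutely homogeneous function $\|\cdot\|$, positive away from the origin, such that $\|y+y'\|^p\le\|y\|^p+\|y'\|^p$. By the Aoki--Rolewicz theorem, the topology of every locally bounded Hausdorff t.v.s. comes from a $p$-norm for some $p$ \cite{kpr}. We write $d(y,X)=\inf_{x\in X}\|y-x\|$. A \emph{modulus} is a continuous non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

\begin{definition}\label{def:sol}
For $i\in I$, let $X_i$ be a subset of a $p_i$-normed space $Y_i$, let $F_i:X_{-i}\to2^{Y_i}$ and $u_i:X_{-i}\times Y_i\to\R$, and let $\omega_i$ be a modulus. A profile $x\in\prod_iX_i$ is a \emph{near-best approximate solution} of $GNEP(F_i,u_i)_{i\in I}$, with moduli $(\omega_i)$, if for each $i$ there is $y_i\in F_i(x_{-i})$ such that
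\begin{itemize}
\item[(a)] $\|y_i-x_i\|\le\omega_i\big(d(y_i,X_i)\big)$;
\item[(b)] $u_i(x_{-i},y_i)\ge u_i(x_{-i},z_i)$ for all $z_i\in F_i(x_{-i})$.
\end{itemize}
\end{definition}

The choice $\omega_i(\delta)=\delta$ gives the best approximate solutions of \cite{sv}. For any moduli, a player whose reply $y_i$ belongs to $X_i$ plays exactly $y_i$. In particular, for self constraint maps these solutions are the generalized Nash equilibria.

\begin{example}\label{ex:plane}
Let $p<1$, $Y_1=Y_2=\ell_p^2$, $X_1=X_2=\{(s,-s):|s|\le1\}$ and $z=(\frac12,\frac12)$. Take zero payoffs and
$$F_1(x_2)=\{x_2-z\},\qquad F_2(x_1)=\{x_1\}.$$
Condition (a) for the second player forces $x_2=x_1$. Hence $y_1=x_1-z$ and $\|y_1-x_1\|=2^{1/p-1}>1$. However, one of the points $y_1+(1,0)$ and $y_1+(0,1)$ lies in $X_1$, so $d(y_1,X_1)\le1$. This game has no best approximate solution.
\end{example}

\section{Preliminaries}\label{sec:prelim}

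\subsection{Basic Notations and Definitions}

On a $p$-normed space $Y$ we use the metric $D(y,y')=\|y-y'\|^p$, and we put $D(y,X)=d(y,X)^p$. For a convex combination of $n$ points,
\begin{equation}\label{eq:conv}
D\Big(\sum_{j=1}^n\lambda_jx_j,\,y\Big)\le\sum_{j=1}^n\lambda_j^pD(x_j,y)\le n^{1-p}\max_jD(x_j,y).
\end{equation}
A \emph{polytope} is the convex hull of a non-empty finite set. Its topology is the Euclidean one. A \emph{Kakutani map} is an upper semi-continuous map with non-empty compact convex values.

Let $U,V$ be topological spaces and $K:U\to2^V$. A function $g:U\times V\to\R$ is \emph{feasible path transfer lower semi-continuous} (FPT l.s.c.) with respect to $K$ if the following holds \cite{tian}. Whenever $v\in K(u)$ and $\epsilon>0$, every $u'$ in some neighbourhood of $u$ admits $v'\in K(u')$ with $g(u',v')>g(u,v)-\epsilon$.

\begin{theorem}\cite[Theorem 1]{tian}\label{thm:max}
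Let $K$ be upper semi-continuous with non-empty compact values. Let $g$ be upper semi-continuous and FPT l.s.c. with respect to $K$. Then $u\mapsto\operatorname{argmax}_{K(u)}g(u,\cdot)$ is upper semi-continuous with non-empty compact values.
\end{theorem}

On a polytope, Cellina's graph approximation \cite{cellina} does not need a locally convex range.

\begin{lemma}\label{lem:graph}
Let $P$ be a polytope with a compatible metric, let $M:P\to2^Y$ be a Kakutani map, and let $\eta>0$. There is a continuous $g:P\to Y$ such that each $x\in P$ lies within $\eta$ of some $x'\in P$ with $D(g(x),M(x'))<\eta$.
\end{lemma}

\begin{proof}
Put $n=\dim P+1$. Each $x'\in P$ has an open neighbourhood, of diameter less than $\eta$, on which all values of $M$ lie within $D$-distance less than $\eta/n$ of $M(x')$. Triangulate $P$ so that every simplex lies in such a neighbourhood. Choose $g(v)\in M(v)$ at the vertices and extend affinely. The estimate follows from the convexity of $M(x')$ and the triangle inequality for $D$.
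\end{proof}

\subsection{Concepts related to Widths}

Let $X\ne\emptyset$ be a compact convex subset of a $p$-normed space. For $k,n\ge1$ define
\begin{align*}
b_k(X)&=\inf_{\varphi}\ \sup\{\|x-x'\|:x,x'\in X,\ \varphi(x)=\varphi(x')\},\\
\varepsilon_n(X)&=\inf_{a_1,\dots,a_n\in X}\ \max_{x\in X}\ \min_j\|x-a_j\|,
\end{align*}
where $\varphi$ runs over the continuous maps $X\to\R^k$. The \emph{widths} $b_k$ are a variant of the continuous nonlinear widths of \cite{dhm}. Both sequences are non-increasing, and $\varepsilon_n\to0$ by compactness. The choice $\varphi(x)=(\|x-a_j\|)_{j\le k}$ shows that
\begin{equation}\label{eq:be}
b_k^p\le2\varepsilon_k^p.
\end{equation}
Our estimates are expressed through
\begin{gather}
r_k(X)=\min\Big\{\sum_{j\ge0}b_{2^jk}^p\,,\ \inf_{n\ge1}\big(\varepsilon_n^p+n\,b_k^p\big)\Big\},\label{eq:r}\\
\Omega_X(t)=\inf_{k\ge1}\big(k^{1-p}t+r_k(X)\big),\qquad\omega_X(\delta)=\big(10\,\Omega_X(\delta^p)\big)^{1/p}.\label{eq:omega}
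\end{gather}
By \eqref{eq:be}, $\limsup_kr_k\le\varepsilon_n^p$ for every $n$, so $r_k\to0$. Hence $\Omega_X$ is concave, non-decreasing and continuous on $[0,\infty)$, with $\Omega_X(0)=0$. In particular, $\Omega_X$ is subadditive and $\omega_X$ is a modulus.

\subsection{Concepts related to Degree Theory}

Manifolds are smooth, but not necessarily connected. Homology and degrees are taken modulo $2$. We use the following classical facts.
\begin{itemize}
\item[(T1)] Every singular homology class of a space $U$ has the form $h_*[W]$, where $W$ is a closed manifold and $h:W\to U$ is continuous \cite{thom}.
\item[(T2)] A continuous section of a smooth fibre bundle over a compact manifold can be uniformly approximated by smooth sections transverse, also along the boundary, to a given smooth section. For a vector bundle of rank $m$, the zero set of a section transverse to the zero section is Poincar\'e dual to the Stiefel--Whitney class $w_m$ \cite{hirsch,ms}.
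\end{itemize}
If a manifold $B$ has a free involution, an odd map $B\to\R^m$ is a section of $\xi^{\oplus m}$, where $\xi$ is the associated line bundle on the quotient. In this case $w_m(\xi^{\oplus m})=w_1(\xi)^m$.

\begin{definition}
Let $T=\R^N/\ell\Z^N$ be a torus, where $N\ge1$ and $\ell>0$. Let $P$ be a polytope and let $U\subseteq T\times P$ be open. A \emph{cycle in $U$} is a closed $N$-manifold $W$ together with a continuous map $(\pi,h):W\to U$ such that $\pi:W\to T$ has odd degree.
\end{definition}

The graph of a continuous map $T\to P$ is a cycle. General cycles share the two properties of such graphs that we need.

\begin{lemma}\label{lem:cycles}\leavevmode
\begin{itemize}
\item[(a)] If there is a cycle in each of the open sets $U_j\subseteq T\times P_j$, $1\le j\le n$, then there is a cycle in $\{(z,x_1,\dots,x_n):(z,x_j)\in U_j\text{ for all }j\}$.
\item[(b)] Let $P\subset\R^N$ be a polytope which projects injectively to $T$, and regard it as a subset of $T$. Every cycle in $T\times P$ has a point $w$ with $\pi(w)=h(w)$.
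\end{itemize}
\end{lemma}

\begin{proof}
(a) By induction we may take $n=2$. Since the $U_j$ are open, we may assume that $\pi_1$ and $\pi_2$ are smooth and transverse to each other. Then $\{(w_1,w_2):\pi_1(w_1)=\pi_2(w_2)\}$ is a closed $N$-manifold. The number of its points over a common regular value is a product of two odd numbers.

(b) As $P$ is convex, $h$ is null-homotopic. Thus $\pi-h:W\to T$ has odd degree, and so it takes the value $0$.
\end{proof}

\section{Main results}

\subsection{A Substitute for the Best Approximation Map}\label{sec:cycles}

In this section $X$ is a compact convex subset of a $p$-normed space $Y$, $P\subseteq X$ is a polytope, $T$ is a torus of dimension $N$, and $f:T\to Y$ is continuous. We put $\Delta(z)=D(f(z),P)$. The numbers $b_k,\varepsilon_n,r_k$ refer to $X$. Our goal is the following theorem, whose estimate involves neither $N$ nor $\dim P$.

\begin{theorem}\label{thm:cycle}
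For every $\eta>0$ there is a cycle in
$$\{(z,x)\in T\times P:\ D(x,f(z))<10\,\Omega_X(\Delta(z))+\eta\}.$$
\end{theorem}

By a \emph{polyhedron} in $T$ we mean a finite union of images of polytopes of $\R^N$. A polyhedron of negative dimension is empty. Let $c$ be an integer and let $e:T\to\R$ be continuous. We call $(c,e)$ \emph{attainable} if there is a polyhedron $S\subseteq T$ with $\dim S\le N-c$ such that, for every open $O\supseteq S$, there is a cycle in
$$U(O,e)=\{(z,x)\in T\times P:\ z\in O\ \text{ or }\ D(x,f(z))<e(z)\}.$$
When $c>N$, we may take $O=\emptyset$.

\begin{lemma}\label{lem:start}
The pair $(c,\ c^{1-p}\Delta+\eta)$ is attainable for all $c\ge1$ and $\eta>0$.
\end{lemma}

\begin{proof}
Put $\gamma=\eta/(2c)$. Take a linear triangulation of $T$ such that the image under $f$ of each simplex has $D$-diameter less than $\gamma$. For each vertex $v$, let $x_v\in P$ be nearest to $f(v)$, and let $\lambda_v$ be the barycentric coordinate of $v$. If $\lambda_v(z)>0$, then $D(x_v,f(z))<\Delta(z)+2\gamma$.

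Let $S$ be the set of points at which at least $c+1$ of the $\lambda_v$ equal $\lambda^*=\max_v\lambda_v$. It is a polyhedron of dimension at most $N-c$. Given an open $O\supseteq S$, put
$$\mu_v=\max\{0,\lambda_v-\lambda^*+s\},\qquad h=\sum_v\mu_vx_v\Big/\sum_v\mu_v,$$
where $0<s<1/(N+1)$. Then $h:T\to P$ is continuous, and $\mu_v>0$ implies $\lambda_v>0$. If $s$ is small, compactness shows that at most $c$ of the $\mu_v$ are positive at any point outside $O$. By \eqref{eq:conv}, the graph of $h$ is the required cycle.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:double}
If $(c,e)$ is attainable, then so is $(2c-m,\ e+b_m^p+\eta)$, for all $m\ge1$ and $\eta>0$.
\end{lemma}

\begin{proof}
Let $S$ be a polyhedron for $(c,e)$. Put $\gamma=\eta/3$ and $e'=e+b_m^p+\eta$. Choose a continuous $\varphi:X\to\R^m$ whose fibres have $D$-diameter at most $b_m^p+\gamma$.

\emph{Step 1: the new exceptional set.} For $v_0,\dots,v_m\in\R^N$ consider the odd map
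$$v:\Sph^m\to\R^N,\qquad v(t)=\sum_jt_jv_j\Big/\sum_j|t_j|.$$
Its image is the union of the simplices $\Sigma=\conv\{\pm v_0,\dots,\pm v_m\}$, one for each choice of signs. We take the $v_j$ of length less than $1$, and so short that
\begin{equation}\label{eq:short}
D(f(z+v(t)),f(z))<\gamma,\qquad e(z+v(t))<e(z)+\gamma
\end{equation}
for all $z$ and $t$. Define
$$S'=\{z\in T:\ z+v(t)\in S\text{ and }z-v(t)\in S\text{ for some }t\in\Sph^m\}.$$
This is the union of the images, under $(a,a')\mapsto(a+a')/2$, of finitely many sets
\begin{equation}\label{eq:poly}
\{(a,a')\in C\times C':\ a-a'\in2\Sigma\}.
\end{equation}
Here $C,C'\subset\R^N$ are lifts of the polytopes forming $S$, and they come from a finite list independent of the $v_j$. The difference map sends $\operatorname{aff}C\times\operatorname{aff}C'$ onto an affine subspace, of dimension $q$ say, with fibres of dimension $\dim C+\dim C'-q$. For almost all $(v_0,\dots,v_m)$, each $2\Sigma$ meets each of these subspaces in dimension at most $m+q-N$. Fix such a choice. Then each set \eqref{eq:poly} is empty or a polytope of dimension at most $2(N-c)+m-N$. Hence $S'$ is a polyhedron and $\dim S'\le N-(2c-m)$.

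\emph{Step 2: the estimate.} Let $O'\supseteq S'$ be open. Since $(T\setminus O')\times\Sph^m$ is compact, there is an open $O\supseteq S$ such that, for $z\notin O'$ and $t\in\Sph^m$, at least one of the points $z\pm v(t)$ lies outside $O$. Take a cycle $(W,\pi,h)$ in $U(O,e)$. The manifold
$$B=T\times\Sph^m\times W\times W$$
has the free involution $\iota(z,t,w,w')=(z,-t,w',w)$. The maps $\pi'=z$ and $h'=\frac12(h(w)+h(w'))$ are invariant, so they are defined on $B/\iota$. Let $Q\subseteq B$ be the invariant compact set given by
\begin{equation}\label{eq:Q}
\pi(w)=z+v(t),\qquad\pi(w')=z-v(t),\qquad\varphi(h(w))=\varphi(h(w')).
\end{equation}
Consider a point of $Q$ with $z\notin O'$. After applying $\iota$ if necessary, we have $\pi(w)\notin O$. By \eqref{eq:short},
\begin{align*}
D(h',f(z))&\le D(h',h(w))+D(h(w),f(\pi(w)))+D(f(\pi(w)),f(z))\\
&<(b_m^p+\gamma)+(e(z)+\gamma)+\gamma=e'(z).
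\end{align*}
Thus $(\pi',h')$ maps $Q/\iota$, and hence a neighbourhood of it, into the open set $U(O',e')$. It remains to find a closed $N$-manifold in this neighbourhood on which $\pi'$ has odd degree.

\emph{Step 3: the degree.} The map
$$\Theta:B\to T\times T,\qquad\Theta=\big(\pi(w)-z-v(t),\ \pi(w')-z+v(t)\big),$$
intertwines $\iota$ with the exchange of the two factors. It is therefore a section of a bundle over $B/\iota$ with fibre $T\times T$. By (T2), it has an arbitrarily close smooth equivariant approximation $\Theta_1$ with $(0,0)$ as a regular value. The set $Z=\Theta_1^{-1}(0,0)$ is a closed invariant manifold of dimension $N+m$.

The map $(z,t,\Theta):B\to T\times\Sph^m\times T\times T$ is $\mathrm{id}\times\mathrm{id}\times\pi\times\pi$ followed by a homeomorphism. So it has odd degree, as does the homotopic map $(z,t,\Theta_1)$. If $(z_0,t_0)$ is a regular value of the projection $Z\to T\times\Sph^m$, then $(z_0,t_0,0,0)$ is a regular value of $(z,t,\Theta_1)$ with the same preimage. Hence this projection has odd degree. Its fibres are in bijection with those of the quotient map
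$$\rho:Z/\iota\to T\times\R\mathrm P^m,$$
so $\rho$ has odd degree too.

The odd map $\varphi(h(w))-\varphi(h(w'))$ is a section of $\xi^{\oplus m}$ over $Z/\iota$, where $\xi$ is the pull-back of the tautological bundle on $\R\mathrm P^m$. Let $W'$ be the zero set of a close transverse approximation. It is a closed $N$-manifold dual to $w_1(\xi)^m$. If $\tau$ and $a$ are the generators of $H^N(T)$ and $H^1(\R\mathrm P^m)$, then
$$\langle\pi'^*\tau,[W']\rangle=\langle\rho^*(\tau\times a^m),[Z/\iota]\rangle=1.$$
Thus $\pi'|_{W'}$ has odd degree. Finally, the equations \eqref{eq:Q} hold on $W'$ up to errors which we can make as small as we wish. By compactness of $B$, we can therefore place $W'$ in any given neighbourhood of $Q/\iota$.
\end{proof}

\begin{proposition}\label{prop:series}
Let $k\ge1$ and $\eta>0$, and suppose that $\sum_jb_{2^jk}^p<\infty$. There is a cycle in the set of $(z,x)\in T\times P$ satisfying
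$$D(x,f(z))<2\Big(k^{1-p}\Delta(z)+\sum_{j\ge0}b_{2^jk}^p\Big)+\eta.$$
\end{proposition}

\begin{proof}
Start from Lemma \ref{lem:start} with $c=2k$. For $j=0,1,2,\dots$ in turn, apply Lemma \ref{lem:double} twice with $m=2^jk$. If $c\ge2m$ before these two applications, then afterwards $c$ is replaced by $4c-3m\ge5m$. So the inequality $c\ge2m$ persists when $m$ is doubled, and $c>N$ after finitely many steps. At that point take $O=\emptyset$. The finitely many additional errors can be chosen with sum less than $\eta$.
\end{proof}

The series diverges when the widths decrease very slowly. The next two results deal with this case.

\begin{lemma}\label{lem:mean}
Let $\varphi:P\to\R^k$ be continuous, and let $V\subseteq V^+$ be open in $P$. Suppose that $\frac12(x+x')\in V^+$ whenever $x,x'\in V$ and $\varphi(x)=\varphi(x')$. Then $H_q(V)\to H_q(V^+)$ is zero for all $q>k$.
\end{lemma}

\begin{proof}
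By (T1), consider $h:W\to V$, where $W$ is a closed $q$-manifold. Remove a thin symmetric open tubular neighbourhood of the diagonal from $W\times W$, and divide by the exchange of factors. This gives a compact $2q$-manifold $B$. Its boundary is a bundle $\rho:\partial B\to W$ with fibre $\R\mathrm P^{q-1}$, and the associated line bundle $\xi$ is tautological on each fibre. Define $\mu:B\to P$ by $\mu(w,w')=\frac12(h(w)+h(w'))$. If the tube is thin enough, $\mu|_{\partial B}$ is linearly homotopic to $h\rho$ within $V$.

Since $k\le q-1$, we may regard $\varphi(h(w))-\varphi(h(w'))$ as a section of $\xi^{\oplus(q-1)}$. The map $\mu$ sends its zero set into $V^+$. The zero set $Z$ of a close transverse approximation is therefore a compact $(q+1)$-manifold with $\mu(Z)\subseteq V^+$. Its boundary is dual to $w_1(\xi)^{q-1}$ in $\partial B$, and so it meets a generic fibre of $\rho$ in an odd number of points. Hence $\rho_*[\partial Z]=[W]$, and $h_*[W]=\mu_*[\partial Z]=0$ in $H_q(V^+)$.
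\end{proof}

\begin{proposition}\label{prop:cover}
Let $k,n\ge1$, $t\ge0$ and $\eta>0$. There is a cycle in the open set $U$ of those $(z,x)\in T\times P$ for which
$$\Delta(z)>t\quad\text{or}\quad D(x,f(z))<5k^{1-p}t+2\varepsilon_n^p+nb_k^p+\eta.$$
\end{proposition}

\begin{proof}
Fix a small $\gamma>0$ and put
$$b=b_k^p+\gamma,\qquad R=\varepsilon_n^p+t+2\gamma,\qquad E=(k+2)^{1-p}(t+2\gamma).$$
Choose $a_1,\dots,a_n$ such that every point of $X$ is within $D$-distance $\varepsilon_n^p+\gamma$ of one of them. Choose a continuous $\varphi:X\to\R^k$ with fibres of $D$-diameter at most $b$. For $A\subseteq\{1,\dots,n\}$ and $j\ge0$, let
$$V_{A,j}=\{x\in P:\ D(x,a_i)<R+E+jb\text{ for all }i\in A\}.$$
By Lemma \ref{lem:mean}, the map $H_q(V_{A,j})\to H_q(V_{A,j+1})$ is zero for $q>k$.

Take a triangulation $L$ of $T$, with ordered vertices, such that the image under $f$ of each simplex has $D$-diameter less than $\gamma$. For a closed simplex $\sigma$, put
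$$A(\sigma)=\{i:\ \Delta<t+\gamma\text{ and }D(f,a_i)<R\text{ on }\sigma\},\qquad V(\sigma)=V_{A(\sigma),\,n+1-|A(\sigma)|}.$$
Passing to a face enlarges $A(\sigma)$ and shrinks $V(\sigma)$. Moreover, $A(\sigma)\neq\emptyset$ if $\sigma$ contains a point with $\Delta\le t$.

We construct a chain map $g$ from the simplicial chains of $L$ to the singular chains of $P$ such that $g(\sigma)$ is supported in $V(\sigma)$. Send each vertex $v$ to a point of $P$ nearest to $f(v)$. Send each simplex of dimension at most $k+1$ to the corresponding affine simplex, which lies in $V_{A(\sigma),0}$ by \eqref{eq:conv}.

For the other simplices we use descending induction on $|A(\sigma)|$. Fix $A$, and write $V=V_{A,n-|A|}$ and $V^+=V_{A,n+1-|A|}$. Let $L_A$ be the subcomplex of simplices with $A(\sigma)\supseteq A$. Let $L_A'\subseteq L_A$ be the subcomplex of those with $A(\sigma)\ne A$ or $\dim\sigma\le k+1$. The map $g$ is already defined on $L_A'$, with values in the chains of $V$. We must extend it to $L_A$, with values in the chains of $V^+$.

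Split the $\Z_2$-vector space of singular $q$-chains of $V$ as $\mathcal B_q\oplus\mathcal H_q\oplus\mathcal C_q$, where $\mathcal B_q=\operatorname{im}\partial$ and $\mathcal B_q\oplus\mathcal H_q=\ker\partial$. Define a linear map $\Lambda$ of degree one into the chains of $V^+$ as follows. On $\mathcal B_q$ it is the inverse of $\partial:\mathcal C_{q+1}\to\mathcal B_q$. On $\mathcal H_q$ with $q>k$, it assigns to each element a chain of $V^+$ with that boundary. On the other summands it is zero. Then $\partial\Lambda+\Lambda\partial$ is the inclusion in all degrees greater than $k$.

Let $\tilde g$ agree with $g$ on $L_A'$ and vanish on the other simplices of $L_A$, and put $\psi=\partial\tilde g+\tilde g\partial$. Then $\partial\psi=\psi\partial$. Also $\psi$ vanishes on $L_A'$, so its values have degree greater than $k$. The map $g=\tilde g+\Lambda\psi$ is the required extension, because
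$$\partial g+g\partial=\psi+(\partial\Lambda+\Lambda\partial)\psi=0.$$
Different sets $A$ of the same size concern different new simplices, so the induction is complete.

Now apply the Alexander--Whitney map, then $1\otimes g$, and then the cross product to the fundamental cycle of $L$. We obtain the singular $N$-cycle
$$\sum_{[v_0,\dots,v_N]\in L}\ \sum_{q=0}^N\,[v_0,\dots,v_q]\times g[v_q,\dots,v_N].$$
Since $g$ preserves augmentation, its class projects to $[T]$. Its support lies in $\bigcup_\sigma\sigma\times V(\sigma)$. If $(z,x)\in\sigma\times V(\sigma)$ and $\Delta(z)\le t$, choose $i\in A(\sigma)$. Then
$$D(x,f(z))\le D(x,a_i)+D(a_i,f(z))<2R+E+nb.$$
As $2+(k+2)^{1-p}\le5k^{1-p}$, the support lies in $U$ when $\gamma$ is small. An application of (T1) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
Fix $\gamma>0$ and an integer $J$ with $J\gamma\ge\max\Delta$. For $0\le j\le J$, put $t_j=(j+1)\gamma$ and choose $k$ with $k^{1-p}t_j+r_k<\Omega_X(t_j)+\gamma$. According to which term gives the minimum in \eqref{eq:r}, Proposition \ref{prop:series} or \ref{prop:cover} provides a cycle in
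$$U_j=\{(z,x):\ \Delta(z)>t_j\ \text{ or }\ D(x,f(z))<5\Omega_X(t_j)+6\gamma\}.$$
By Lemma \ref{lem:cycles}(a), we may assume that these cycles $(W,\pi,h_j)$ have the same $W$ and $\pi$. Put
$$\chi_j(t)=\max\{0,\,1-|t/\gamma-j|\},\qquad h=\sum_j\chi_j(\Delta\circ\pi)\,h_j.$$
At each point this is a convex combination of at most two terms, and $\chi_j(t)>0$ implies $t<t_j<t+2\gamma$. By \eqref{eq:conv} and the subadditivity of $\Omega_X$,
$$D(h,f\circ\pi)<10\,\Omega_X(\Delta\circ\pi)+10\,\Omega_X(2\gamma)+12\gamma.$$
It remains to take $\gamma$ small.
\end{proof}

\subsection{Existence of Near-Best Approximate Solutions for GNEP}\label{sec:games}

We first prove a form of Ky Fan's theorem for families of maps. The modulus $\omega_{X_i}$ is defined by \eqref{eq:omega}, with the exponent $p_i$ of the space $Y_i$.

\begin{theorem}\label{thm:fan}
Let $I$ be any index set. For $i\in I$, let $X_i$ be a non-empty compact convex subset of a $p_i$-normed space $Y_i$, and let $M_i$ be a Kakutani map from $X=\prod_jX_j$ to $Y_i$. Then there are $x\in X$ and $y_i\in M_i(x)$ such that
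\begin{equation}\label{eq:main}
\|y_i-x_i\|\le\omega_{X_i}\big(d(y_i,X_i)\big)\qquad\text{for all }i\in I.
\end{equation}
\end{theorem}

\begin{proof}
Since $X$ is compact, each $M_i$ has compact graph. Suppose first that $I$ is finite, so that $X$ is metrizable. Given $\eta>0$, choose polytopes $P_i\subseteq X_i$ such that $D(x_i,P_i)<\eta$ for all $x_i\in X_i$. Identify $P=\prod_iP_i$ with a polytope in some $\R^N$, and embed it in a large torus $T$. Tietze's theorem, followed by the Euclidean projection onto $P$, gives a retraction $\rho:T\to P$.

Let $g_i:P\to Y_i$ approximate $M_i|_P$ as in Lemma \ref{lem:graph}. Apply Theorem \ref{thm:cycle} to each $g_i\rho$, and combine the resulting cycles by Lemma \ref{lem:cycles}(a). Lemma \ref{lem:cycles}(b) gives a point $x=\pi(w)=h(w)\in P$. Since $\rho(x)=x$, it satisfies
$$D(x_i,g_i(x))<10\,\Omega_{X_i}\big(D(g_i(x),X_i)+\eta\big)+\eta\qquad(i\in I).$$
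As $\eta\to0$, the distance from $(x,g_i(x))$ to the compact graph of $M_i$ tends to zero. Passing to a convergent subsequence, we obtain \eqref{eq:main}.

For general $I$, the set $\Gamma=\{(x,y):y_i\in M_i(x)\text{ for all }i\}$ is compact by Tychonoff's theorem. The $i$-th inequality in \eqref{eq:main} defines a closed subset $\Gamma_i$ of it. Given a finite $J\subseteq I$, fix the coordinates $x_i$ with $i\notin J$ and apply the finite case. Choosing $y_i\in M_i(x)$ arbitrarily for $i\notin J$, we get a point of $\bigcap_{i\in J}\Gamma_i$. Hence $\bigcap_{i\in I}\Gamma_i\ne\emptyset$.
\end{proof}

\begin{theorem}\label{thm:game}
Let $I$ be any set of players. For $i\in I$, let $X_i$ be a non-empty compact convex subset of a $p_i$-normed space $Y_i$, and suppose that
\begin{itemize}
\item[(a)] $u_i:X_{-i}\times Y_i\to\R$ is upper semi-continuous, and quasi-concave in $y_i$;
\item[(b)] $F_i:X_{-i}\to2^{Y_i}$ is a Kakutani map;
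\item[(c)] $u_i$ is FPT l.s.c. with respect to $F_i$.
\end{itemize}
Then $GNEP(F_i,u_i)_{i\in I}$ has a near-best approximate solution with moduli $(\omega_{X_i})_{i\in I}$.
\end{theorem}

\begin{proof}
Let $M_i(x)$ be the set of maximizers of $u_i(x_{-i},\cdot)$ on $F_i(x_{-i})$. It is convex by quasi-concavity, so $M_i$ is a Kakutani map by Theorem \ref{thm:max}. Now apply Theorem \ref{thm:fan}.
\end{proof}

\begin{corollary}\label{cor:rates}
In Theorem \ref{thm:fan} or \ref{thm:game}, fix $i$ and write $p=p_i$, $\beta=1/p-1$ and $\delta=d(y_i,X_i)$.
\begin{itemize}
\item[(a)] If $b_k(X_i)\le Lk^{-\alpha}$ for all $k$, where $L,\alpha>0$, then
$$\|y_i-x_i\|\le C\big(\delta+L^{1-\theta}\delta^{\theta}\big),\qquad\theta=\frac{\alpha}{\alpha+\beta},$$
where $C$ depends only on $p$ and $\alpha$.
\item[(b)] Suppose that $X_i$ is covered by $n$ balls of radius $\epsilon$, and also by $k$ balls of radius $\epsilon n^{-1/p}$, all centred in $X_i$. If $\delta\le\epsilon k^{-\beta}$, then $\|y_i-x_i\|\le40^{1/p}\epsilon$.
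\end{itemize}
\end{corollary}

\begin{proof}
(a) Summing a geometric series gives $r_k\le L^pk^{-\alpha p}/(1-2^{-\alpha p})$. Hence $\omega_{X_i}(\delta)\le C(k^\beta\delta+Lk^{-\alpha})$ for all $k$. Take $k=\lceil(L/\delta)^{1/(\alpha+\beta)}\rceil$ if $0<\delta\le L$, and $k=1$ if $\delta>L$. The case $\delta=0$ is clear.

(b) By \eqref{eq:be} we have $r_k\le\epsilon^p+2\epsilon^p$. Also $k^{1-p}\delta^p\le\epsilon^p$.
\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item[(i)] A player's modulus is independent of the number of rivals, of their strategy sets, and of all payoffs and constraint maps.
\item[(ii)] For self constraint maps, Theorem \ref{thm:game} gives the conclusion of the equilibrium theorem of Tian and Zhou \cite[Theorem 2]{tian} in $p$-normed spaces.
\item[(iii)] We assume compactness of $X_i$, whereas Theorem \ref{thm:sv} needs only approximative compactness. In normed spaces Theorem \ref{thm:sv} is stronger, so the new content is the case $p_i<1$.
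\end{itemize}
\end{remark}

\subsection{Optimality of the Estimates}\label{sec:sharp}

It suffices to give examples for one continuous map $f:X\to Y$. Indeed, consider two players with strategy set $X$, zero payoffs, $F_1(x_2)=\{f(x_2)\}$ and $F_2(x_1)=\{x_1\}$. Every near-best approximate solution of this game has $x_1=x_2$ and $y_1=f(x_1)$.

First we show that, without local convexity, the modulus must depend on the strategy set.

\begin{proposition}\label{prop:uniform}
Let $Y\neq\{0\}$ be a $p$-normed space with closed unit ball $B_Y$, and put $\kappa=\sup\{\|z\|:z\in\conv B_Y\}$. For a modulus $\omega$, the following are equivalent.
\begin{itemize}
\item[(a)] For every non-empty compact convex $X\subseteq Y$ and every continuous $f:X\to Y$, some $x\in X$ satisfies $\|f(x)-x\|\le\omega(d(f(x),X))$.
\item[(b)] $\omega(\delta)\ge\kappa\delta$ for all $\delta>0$.
\end{itemize}
In particular, such a modulus exists if and only if $Y$ is locally convex.
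\end{proposition}

\begin{proof}
Assume (a). Let $z=\sum_j\lambda_jw_j$ be a convex combination with $\lambda_j>0$ and $\|w_j\|\le\delta$. Give $E=\operatorname{span}\{w_j-z\}$ a Euclidean norm $|\cdot|$. For $0\ne x\in E$, the numbers $\langle x,w_j-z\rangle$ have weighted mean zero and do not all vanish. So there is $c>0$ with $\min_j\langle x,w_j-z\rangle\le-c|x|$ on $E$. Consequently, if $X$ is a large enough Euclidean ball about $0$ in $E$, every $x\in X$ has $x+w_j-z\in X$ for some $j$. The map $f(x)=x-z$ then satisfies $d(f(x),X)\le\delta$ on $X$. Thus $\|z\|\le\omega(\delta)$, which proves (b).

If (b) holds, then $\kappa<\infty$. The gauge $\|\cdot\|_c$ of $\conv B_Y$ is then a norm with $\|y\|_c\le\|y\|\le\kappa\|y\|_c$. Ky Fan's theorem for this norm gives (a). Finally, $\kappa<\infty$ exactly when $Y$ is locally convex.
\end{proof}

Next we show that Corollary \ref{cor:rates}(a) is sharp up to a logarithmic factor.

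\begin{theorem}\label{thm:sharp}
Let $0<p<1$ and $\alpha>0$, and put $\beta=1/p-1$ and $\theta=\alpha/(\alpha+\beta)$. There are a compact convex set $X\subset L_p[0,1]$ with $b_k(X)=O(k^{-\alpha})$ and a constant $c>0$ with the following property. For every sufficiently small $\delta>0$, some continuous $f:X\to L_p[0,1]$ satisfies
$$d(f(x),X)\le\delta\quad\text{and}\quad\|f(x)-x\|\ge c\,\delta^\theta\big(\log(1/\delta)\big)^{-\beta\theta}\qquad\text{for all }x\in X.$$
Hence the exponent $\theta$ in Corollary \ref{cor:rates}(a) cannot be increased, even for two players.
\end{theorem}

\begin{proof}
\emph{Step 1: a curved cube.} Let $j\ge1$, $k=2^j$ and $m=200jk$. We claim that there is a continuous map $h$ from $[0,1]^k$ to the Euclidean unit sphere of $\R^{2m}$ such that
\begin{equation}\label{eq:code}
\langle h(t),h(t')\rangle\le\tfrac12\qquad\text{whenever }\|t-t'\|_\infty=1.
\end{equation}
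We use the familiar device of sampling characters at random (compare \cite{ar}). Choose $a_1,\dots,a_m$ independently and uniformly in $\{0,1\}^k$, and put $G(s)=\frac1m\sum_l\cos(\pi\langle a_l,s\rangle)$. If $\|s\|_\infty=1$, then
$$\mathbb E\,G(s)=\operatorname{Re}\prod_{i=1}^k\frac{1+\exp(\pi\sqrt{-1}\,s_i)}2=0.$$
Hoeffding's inequality \cite{hoeffding} gives $\mathbb P(G(s)>\frac14)\le\exp(-m/32)$. The grid of spacing $1/(13k)$ has at most $(27k)^k<\exp(m/32)$ points on the boundary of $[-1,1]^k$. So for some choice of the $a_l$ we have $G\le\frac14$ at all these points. As $G$ is $\pi k$-Lipschitz for $\|\cdot\|_\infty$, we get $G\le\frac12$ on the whole boundary. The map
$$h(t)=m^{-1/2}\big(\cos(\pi\langle a_l,t\rangle),\ \sin(\pi\langle a_l,t\rangle)\big)_{l\le m}$$
has $\langle h(t),h(t')\rangle=G(t-t')$, which proves \eqref{eq:code}.

\emph{Step 2: one block.} Give $E_j=\R^{2m}\times\R^k$ the $p$-norm
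$$\|(y,\lambda)\|^p=|y|^p+k^{p-1}\sum_i|\lambda_i|^p,$$
where $|y|$ is the Euclidean norm. With $\mathbf e_i$ the unit vectors of $\R^k$, let
$$K_j=\conv\{(h(t),\mathbf e_i):\ 1\le i\le k,\ t\in[0,1]^k,\ t_i=1\}.$$
This set is compact, and $\|x\|^p\le2$ on it. For $x=(y,\lambda)\in K_j$ put
$$\tau_i=\min\{1,\max\{0,2-k\lambda_i\}\},\qquad f_j(x)=(h(\tau),0).$$
Some $i$ has $\lambda_i\le1/k$. Then $\tau_i=1$ and $(h(\tau),\mathbf e_i)\in K_j$. Hence
\begin{equation}\label{eq:near}
d(f_j(x),K_j)\le k^{-\beta}.
\end{equation}
Let $\nu$ be the sum of those $\lambda_i$ which are less than $2/k$. For these indices $k^{p-1}\lambda_i^p\ge\lambda_i/2$, so $k^{p-1}\sum_i\lambda_i^p\ge\nu/2$. Now write $x$ as a convex combination of points $(h(t),\mathbf e_i)$ with $t_i=1$. The terms with $\lambda_i\ge2/k$ have total weight $1-\nu$, and for them $\tau_i=0$. By \eqref{eq:code}, $\langle y,h(\tau)\rangle\le\nu+(1-\nu)/2$, and so $|y-h(\tau)|\ge(1-\nu)/2$. Altogether,
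\begin{equation}\label{eq:far}
\|f_j(x)-x\|^p\ge\Big(\frac{1-\nu}2\Big)^p+\frac\nu2\ge\frac12.
\end{equation}

\emph{Step 3: all scales.} Put $n_j=j2^j$ and $s_j=n_j^{-\alpha}$. The $\ell_p$-sum of the spaces $E_j$ embeds linearly and isometrically in $L_p[0,1]$: use Gaussian variables for the Euclidean summands, and disjoint supports for different summands. In this sum let
$$X=\prod_{j\ge1}s_jK_j.$$
It is convex, and it is compact because $\sum_js_j^p<\infty$. The projection onto the first $J$ blocks has rank $O(n_J)$. Its fibres in $X$ have $D$-diameter at most $4\sum_{j>J}s_j^p=O(n_J^{-\alpha p})$. Since $n_{J+1}\le4n_J$, it follows that $b_k(X)=O(k^{-\alpha})$.

Let $f$ act as $x_j\mapsto s_jf_j(x_j/s_j)$ on the $j$-th block and as the identity on the others. By \eqref{eq:near} and \eqref{eq:far}, every $x\in X$ satisfies
$$d(f(x),X)\le\delta_j:=s_j2^{-j\beta},\qquad\|f(x)-x\|\ge2^{-1/p}s_j=2^{-1/p}\big(\delta_j\,j^{-\beta}\big)^\theta.$$
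Given a small $\delta$, take the least $j$ with $\delta_j\le\delta$. Then $\delta_j$ is comparable to $\delta$ and $j$ is comparable to $\log(1/\delta)$. This proves the theorem.
\end{proof}

\begin{remark}
We have not determined whether the logarithm in Theorem \ref{thm:sharp} can be removed. We also do not know whether $r_k(X)$ in \eqref{eq:omega} can always be replaced by a constant multiple of $b_k(X)^p$.
\end{remark}

\subsection{Existence of Near-Best Approximate Solutions for Quasi-Optimization Problems}\label{sec:quopt}

A quasi-optimization problem asks for a point $x$ which maximizes an objective function over its own feasible set $K(x)$. For a non-self map $K$, Theorem \ref{thm:fan} gives the following.

\begin{theorem}
Let $X$ be a non-empty compact convex subset of a $p$-normed space $Y$. Let $g:Y\to\R$ be continuous and quasi-concave, and let $K:X\to2^Y$ be continuous with non-empty compact convex values. Then there are $x\in X$ and $y\in K(x)$ such that
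$$g(y)=\max_{K(x)}g\qquad\text{and}\qquad\|y-x\|\le\omega_X\big(d(y,X)\big).$$
\end{theorem}

\begin{proof}
Since $g$ is continuous and $K$ is lower semi-continuous, $(x,y)\mapsto g(y)$ is FPT l.s.c. with respect to $K$. By Theorem \ref{thm:max} and quasi-concavity, $x\mapsto\operatorname{argmax}_{K(x)}g$ is a Kakutani map. Apply Theorem \ref{thm:fan} with a single index.
\end{proof}

The rates of Corollary \ref{cor:rates} apply here as well. Taking $K(x)=\{f(x)\}$, with $f$ as in Theorem \ref{thm:sharp}, shows that the exponent $\theta$ is again optimal.

\end{document}
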